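# From $\epsilon$-distortion to $\sigma$-distortion: the price of ignoring a few distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Two measures of distortion have been found to behave well in machine learning: the $\epsilon$-distortion, which discards an $\epsilon$ fraction of the pairwise distances, and the $\sigma$-distortion, which is the normalized variance of all distance ratios. We determine what a guarantee for the first implies for the second, for finite metric spaces with the uniform distribution and small $\epsilon,\delta$. An embedding into $\mathbb R^k$ with $\epsilon$-distortion $1+\delta$ can be repaired to an embedding into $\mathbb R^{2k+2}$ with $\sigma$-distortion $O(\delta^2+\sqrt\epsilon)$. The constant does not depend on the number of points, the aspect ratio or $k$. Among bounds independent of $k$ this is optimal: we construct metric spaces that are exactly Euclidean on all but an $\epsilon$ fraction of the pairs, yet have $\sigma$-distortion $\Omega(\sqrt\epsilon)$ in every Euclidean space. In contrast, an $\epsilon$ fraction of outlying points costs only $\Theta(\epsilon)$ in the worst case. In an arbitrary normed space we obtain $O(\delta^2+\epsilon^{1/4})$ without leaving that space.

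## 1 Introduction

Distances that enter a learning algorithm are rarely all correct. When such data is embedded into a Euclidean space, we would like the quality of the result to depend little on a few wrong values. Chennuru Vankadara and von Luxburg (2018) compared distortion measures from this point of view. They introduced the $\sigma$-distortion and showed that every finite metric space can be embedded with $\sigma$-distortion $O(1)$. Of the older measures, only the $\epsilon$-distortion performed comparably in their experiments.

The two measures treat exceptional pairs very differently. The $\epsilon$-distortion ignores them, whereas the $\sigma$-distortion charges the square of their expansion, which is unbounded. For a fixed embedding, the first can be perfect while the second is huge. The meaningful question therefore concerns the data. If a metric space has an almost perfect embedding in the first sense, how far can the $O(1)$ guarantee in the second sense be improved?

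Earlier work does not answer this question. Embeddings with slack go back to Kleinberg, Slivkins, and Wexler (2004) and Abraham et al. (2005). Abraham, Bartal, and Neiman (2011) derive moment bounds from slack, but they need one embedding that is good for all values of $\epsilon$ simultaneously. The equivalence between prioritized and coarse scaling distortion of Bartal, Filtser, and Neiman (2016) also concerns all values at once. Bartal, Fandina, and Neiman (2019) and Bartal, Fandina, and Larsen (2022) determine the order of the $\sigma$-distortion in dimension reduction of exactly Euclidean data. Sidiropoulos and Wang (2015) and Chawla and Sheridan (2023) treat exceptional points under worst case distortion. We know of no earlier bound that tends to zero under the sole assumption that most distances are nearly Euclidean.

One might expect an $\epsilon$ fraction of the pairs to contribute $O(\epsilon)$ to an average. We prove that the correct order is $\sqrt\epsilon$. The table gives the worst case of the best achievable $\sigma$-distortion, for small $\epsilon$ and $\delta$ and the uniform distribution.

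| Assumption on the metric space | Target | $\sigma$-distortion |
|:--|:-:|:-:|
| Euclidean except for an $\epsilon$ fraction of the points | Euclidean | $\Theta(\epsilon)$ |
| Euclidean except for an $\epsilon$ fraction of the distances | Euclidean | $\Theta(\sqrt\epsilon)$ |
| $\epsilon$-distortion $1+\delta$ in some Euclidean space | Euclidean | $\Theta(\delta^2+\sqrt\epsilon)$ |
| $\epsilon$-distortion $1+\delta$ in a normed space $Y$ | $Y$ | $O(\delta^2+\epsilon^{1/4})$ |

## 2 Measures of distortion

Let $(X,d)$ be a metric space with $n\ge2$ points, and let $f$ map $X$ into a nonzero normed space. We call $f$ an embedding if it is injective. For $x\ne y$ put
$$\rho_f(x,y)=\|f(x)-f(y)\|/d(x,y),$$
and let $\operatorname{avg}$ denote the uniform average over distinct pairs.

**$\epsilon$-distortion:** $\Phi_\epsilon(f)$ is the minimum of $\max_S\rho_f/\min_S\rho_f$ over sets $S$ containing at least a $1-\epsilon$ fraction of the pairs.

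**$\sigma$-distortion:** $\Phi_\sigma(f)=\operatorname{avg}(\rho_f/\operatorname{avg}\rho_f-1)^2$. Its infimum over embeddings into Euclidean spaces of any dimension is $\Phi_\sigma^*(X)$.

**Energy and truncated energy:** $\mathcal E(f)=\operatorname{avg}(\rho_f-1)^2$ and $\mathcal T(f)=\operatorname{avg}\min\{(\rho_f-1)^2,1\}$.

We write $\beta(f)$ for the fraction of pairs with $\rho_f>2$. Minimizing a quadratic gives, for nonconstant $f$,
$$\min_{t>0}\mathcal E(tf)=\frac{\Phi_\sigma(f)}{1+\Phi_\sigma(f)}.\tag{1}$$
In particular, $\Phi_\sigma(f)\le2\mathcal E(f)$ whenever $\mathcal E(f)\le1/2$.

Throughout, $A\lesssim B$ means $A\le CB$ for a universal constant $C$, and $c_0>0$ is a sufficiently small universal constant.

## 3 Comparing the two measures

The proofs are given in the supplement.

### 3.1 Embeddings with slack can be repaired

**Theorem 1 (Repair in Euclidean space).** *For every finite metric space $X$ and every map $f:X\to\mathbb R^k$ there is a map $g:X\to\mathbb R^{2k+2}$ with*
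$$\mathcal E(g)\lesssim\mathcal T(f)+\sqrt{\beta(f)}.$$
*In particular, if $\Phi_\epsilon(f)\le1+\delta$ with $0<\epsilon\le c_0$ and $0\le\delta\le c_0$, there is an embedding $g:X\to\mathbb R^{2k+2}$ with $\Phi_\sigma(g)\lesssim\delta^2+\sqrt\epsilon$.*

The construction replaces $f(x)$ by an average over a small neighborhood of $x$. Averaging removes the large expansions, but it also removes variance that was needed to represent the other distances. We restore this variance in the additional coordinates. At a weaker rate, no additional coordinates are needed.

**Theorem 2 (Repair within any normed space).** *For every finite metric space $X$, normed space $Y$ and map $f:X\to Y$ there is a map $g:X\to Y$ with*
$$\mathcal E(g)\lesssim\mathcal T(f)+\beta(f)^{1/4}.$$
*In particular, if $\Phi_\epsilon(f)\le1+\delta$ with $0<\epsilon\le c_0$ and $0\le\delta\le c_0$, there is an embedding $g:X\to Y$ with $\Phi_\sigma(g)\lesssim\delta^2+\epsilon^{1/4}$.*

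### 3.2 The square root is necessary

**Theorem 3 (Lower bound).** *For every $0<\epsilon\le10^{-3}$ there are arbitrarily large finite metric spaces $X$ that have a Euclidean embedding $f$ with $\Phi_\epsilon(f)=1$ and satisfy*
$$\Phi_\sigma^*(X)\ge\sqrt\epsilon/224.$$

### 3.3 Consequences for robustness

Chennuru Vankadara and von Luxburg distinguish outliers in data from outliers in distances. Their tests fix the outliers and let $n\to\infty$, and the $\sigma$-distortion passes both. If a fixed fraction of arbitrary outliers is allowed and the embedding may adapt, the two notions have different rates.

**Corollary 4 (Sharp rates and equivalence).** *Let $0<\epsilon\le c_0$ and $0\le\delta\le c_0$. The suprema below range over finite metric spaces.*

*(a) Over all $X$ that have a Euclidean embedding with $\Phi_\epsilon\le1+\delta$, we have $\sup\Phi^*_\sigma(X)=\Theta(\delta^2+\sqrt\epsilon)$. The case $\delta=0$ is that of **outliers in distances**.*

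*(b) Over all $X$ that become Euclidean after deleting at most $\epsilon n$ points, we have $\sup\Phi^*_\sigma(X)=\Theta(\epsilon)$. This is the case of **outliers in data**.*

*(c) Let $Y$ be a normed space and $(X_j)$ a sequence of finite metric spaces. The infimum of $\Phi_\sigma$ over embeddings $X_j\to Y$ tends to $0$ if and only if, for every $\epsilon'\in(0,1)$, the infimum of $\Phi_{\epsilon'}$ tends to $1$.*

## 4 The example

We describe the spaces of Theorem 3. Choose a prime $q\in[\epsilon^{-1/2},2\epsilon^{-1/2}]$, so that $q>31$. Put $N=q^2$ and $\eta=q^{-1/2}$. We use the mutually unbiased bases of Wootters and Fields (1989):
$$u_{ab}=q^{-1/2}\big(e^{2\pi\mathrm i(ar^2+br)/q}\big)_{r\in\mathbb F_q}\in\mathbb C^q=\mathbb R^{2q},\qquad a,b\in\mathbb F_q.$$
For fixed $a$, these vectors form an orthonormal basis of $\mathbb C^q$. For different values of $a$, their Hermitian products have modulus $\eta$, by the evaluation of quadratic Gauss sums. Number the vectors $u_1,\dots,u_N$, and let $\Gamma$ be their real Gram matrix.

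For any $L\ge1$, let $X=[N]\times\{\pm1\}\times[L]$. Points with the same first coordinate form a block. With orthonormal vectors $(e_x)_{x\in X}$, set
$$f(x)=s\,u_i\oplus\sqrt2\,\eta\,e_x\qquad\text{for }x=(i,s,\ell).$$
For $x\neq y$, define
$$d(x,y)=\begin{cases}2\eta,&\text{if $x,y$ lie in the same block},\\ \|f(x)-f(y)\|,&\text{otherwise.}\end{cases}$$

The vectors $u_i$ and $-u_i$ have almost the same distances to everything else, so the triangle inequality allows us to declare them close. An embedding now faces a choice. Keeping them apart costs about $\eta^{-2}$ on a $1/N$ fraction of the pairs. Merging them costs about $\eta^2$ on average over all pairs. Both costs have order $1/q$, and Section B shows that no compromise does better.

## 5 Discussion

As measures of a given embedding, the $\epsilon$-distortion and the $\sigma$-distortion can disagree completely. As measures of whether a data set is almost embeddable, they agree, and for Euclidean targets the exchange rate is $\delta^2+\sqrt\epsilon$. The triangle inequality alone limits the damage that a few wrong distances can do, although the damage exceeds their share of the pairs.

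Two rates remain undetermined. The dimension of our example grows as $\epsilon\to0$, so Theorem 1 might be improvable for fixed $k$. For the $\epsilon$-distortion statement of Theorem 2, we only know that the best exponent valid in all normed spaces lies between $1/4$ and $1/2$.

## References

- I. Abraham, Y. Bartal, T.-H. H. Chan, K. Dhamdhere, A. Gupta, J. Kleinberg, O. Neiman, A. Slivkins (2005). Metric embeddings with relaxed guarantees. *FOCS*.
- I. Abraham, Y. Bartal, O. Neiman (2011). Advances in metric embedding theory. *Advances in Mathematics*.
- Y. Bartal, N. Fandina, K. G. Larsen (2022). Optimality of the Johnson–Lindenstrauss dimensionality reduction for practical measures. *SoCG*; arXiv:2107.06626.
- Y. Bartal, N. Fandina, O. Neiman (2019). Dimensionality reduction: theoretical perspective on practical measures. *NeurIPS*.
- Y. Bartal, A. Filtser, O. Neiman (2016). On notions of distortion and an almost minimum spanning tree with constant average distortion. arXiv:1609.08801.
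- S. Chawla, K. Sheridan (2023). Composition of nested embeddings with an application to outlier removal. arXiv:2306.11604.
- L. Chennuru Vankadara, U. von Luxburg (2018). Measures of distortion for machine learning. *NeurIPS*.
- J. Kleinberg, A. Slivkins, T. Wexler (2004). Triangulation and embedding using small sets of beacons. *FOCS*.
- J. R. Lee, A. Naor (2005). Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae*.
- P. Li, T. Hastie, K. Church (2006). Improving random projections using marginal information. *COLT*.
- C. Maddison, A. Mnih, Y. W. Teh (2017). The Concrete distribution: a continuous relaxation of discrete random variables. *ICLR*.
- A. Sidiropoulos, Y. Wang (2015). Metric embedding with outliers. arXiv:1508.03600.
- L. Welch (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*.
- W. Wootters, B. Fields (1989). Optimal state-determination by mutually unbiased measurements. *Annals of Physics*.

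# Supplement

## A Proofs of Theorems 1 and 2

In both theorems, the second statement follows from the first. Rescale $f$ so that $\rho_f\in[1,1+\delta]$ on a $1-\epsilon$ fraction of the pairs. Then $\mathcal T(f)\le\delta^2+\epsilon$ and $\beta(f)\le\epsilon$. Apply the first statement, make $g$ injective by an arbitrarily small perturbation, and use (1).

For the first statements, write
$$\beta=\beta(f),\qquad\tau=4\sqrt\beta,\qquad\kappa=\mathcal T(f)+\tau.$$
If $\beta=0$, take $g=f$. If $\tau\ge1$, take $g$ constant. Otherwise $1/n<\tau<1$, which we assume from now on.

Let $P$ be the uniform distribution on $X$. Unless they are fixed, $x$ and $y$ are independent with law $P$. Expressions involving $\rho$ count as zero when $x=y$, so their expectations differ from $\operatorname{avg}$ by a factor of at most 2. Balls $B(x,r)$ are closed. Sections A.1–A.3 apply in any normed space.

### A.1 A local scale

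Radii defined through the mass of a ball are standard for embeddings with slack. We need a softer version. Define $s(x)>0$ by
$$\mathbb E_y\min\{1,s(x)^2/d(x,y)^2\}=\tau,\tag{2}$$
where the term $y=x$ equals 1. As a function of $s(x)$, the left side increases continuously and strictly from $1/n$ until it reaches 1. So $s(x)$ is well defined.

For $h\ge0$ we have $\min\{1,(s+h)/(d+h)\}\ge\min\{1,s/d\}$. By the triangle inequality, $s$ is therefore 1-Lipschitz. With $R(x)=s(x)\sqrt{2/\tau}$, equation (2) also gives
$$P\big(B(x,s(x))\big)\le\tau,\qquad P\big(B(x,R(x))\big)\ge\tau/2.\tag{3}$$

Put $\bar d(x,y)=d(x,y)+s(x)+s(y)$. We call an ordered pair of distinct points

- **near** if $d(x,y)\le s(x)/32$,
- **far** if $d(x,y)\ge(s(x)+s(y))/8$,
- **intermediate** otherwise.

Far and intermediate pairs satisfy $\bar d\le66d$. Near and intermediate pairs satisfy $d(x,y)\le s(x)$, so together they have probability at most $\tau$.

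### A.2 Bounding the exceptional distances

**Lemma A.** *There are a map $f_1$, with the same target as $f$, and a set $\mathcal B_1\subset X^2$ of probability at most $4\beta$ such that $F(x,y)=\|f_1(x)-f_1(y)\|$ satisfies*
$$F^2\lesssim\bar d^{\,2}\big(1+\tau^{-1}\mathbf 1_{\mathcal B_1}\big),\qquad\mathbb E\,\frac{(F-d)^2}{\bar d^{\,2}}\lesssim\kappa.$$

*Proof.* Let $\mathcal B$ be the set of pairs with $\rho_f>2$. Put $b(x)=P\{y:(x,y)\in\mathcal B\}$ and $O=\{x:b(x)\ge\tau/4\}$. By Markov's inequality, $P(O)\le\tau/4$. Let $x^\circ$ be a point of $X\setminus O$ nearest to $x$. By (3), $d(x,x^\circ)\le R(x)$. Define
$$f_1(x)=f(x^\circ),\qquad\mathcal B_1=O^2\cup\{(x,y):(x^\circ,y^\circ)\in\mathcal B\}.$$
Split $\mathcal B_1$ according to whether $x$ and $y$ lie in $O$. Each of the four parts has probability at most $\beta=(\tau/4)^2$.

Outside $\mathcal B_1$, at least one endpoint lies outside $O$. Hence $d(x^\circ,y^\circ)\le2d(x,y)$ and $F\le4d$.

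For an arbitrary pair, $b(x^\circ)+b(y^\circ)<\tau/2$. By (3), there is $z\in B(x,R(x))$ such that neither $(x^\circ,z)$ nor $(y^\circ,z)$ lies in $\mathcal B$. Thus
$$F(x,y)\le2d(x^\circ,z)+2d(z,y^\circ)\le6R(x)+2R(y)+2d(x,y)\le9\bar d(x,y)/\sqrt\tau.$$
This proves the first bound.

In the second bound, $\mathcal B_1$ contributes $O(\beta/\tau)=O(\tau)$. The other pairs meeting $O$ contribute $O(\tau)$, since $F\le4d$ there. On the remaining pairs $f_1=f$ and $\rho_f\le2$, so they contribute at most $\mathcal T(f)$. $\square$

### A.3 Resampling at the local scale

We smooth with a partition of unity, as in Lipschitz extension (see Lee and Naor, 2005). For $x,z\in X$ let
$$\theta_z(x)=\big(s(x)/8-d(x,z)\big)_+,\qquad\psi_z(x)=\theta_z(x)/\|\theta(x)\|_2,$$
where $\theta(x)=(\theta_z(x))_{z\in X}$. Thus $\sum_z\psi_z(x)^2=1$.

Plain averaging over balls could move much of the probability onto the exceptional pairs. The following weights prevent this. With $n_1(x)=|B(x,s(x))|$, put
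$$h_z(x)=\psi_z(x)^2+\frac{\mathbf 1\{d(x,z)\le s(x)/4\}}{n_1(x)},\qquad\nu_z(u)=\frac{h_z(u)}{\sum_vh_z(v)},$$
$$K(x,u)=\sum_z\psi_z(x)^2\nu_z(u),\qquad J(x,u)=\sum_zh_z(x)\nu_z(u).$$
Each $K(x,\cdot)$ is a probability distribution, and $K\le J$. The matrix $J$ is symmetric, with row sums $\sum_zh_z(x)\le2$. If $J(x,u)>0$, then $d(x,u)\le(s(x)+s(u))/4$, and hence
$$d(x,u)\le s(x),\qquad s(u)\le2s(x).\tag{4}$$

Given $x$ and $y$, possibly equal, draw $x'\sim K(x,\cdot)$ and $y'\sim K(y,\cdot)$ independently. Write $\mathbb E'$ for the expectation over these draws, and set
$$m(x)=\mathbb E'f_1(x'),\qquad Q(x,y)=\mathbb E'F(x',y')^2,\qquad\Delta(x,y)=\mathbb E'\big(F(x',y')-d(x,y)\big)^2.$$
The triangle inequality in $L^2$ gives
$$(\sqrt Q-d)^2\le\Delta,\qquad Q\le2d^2+2\Delta.\tag{5}$$

**Lemma B.** *We have $\mathbb E[\Delta/\bar d^{\,2}]\lesssim\kappa$. Consequently, $\mathbb E[\Delta/d^2;\text{far}]\lesssim\kappa$ and $\mathbb E[1+Q/d^2;\text{intermediate}]\lesssim\kappa$.*

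*Proof.* By (4), $|d(x',y')-d(x,y)|\le s(x)+s(y)$ and $\bar d(x',y')\le3\bar d(x,y)$. The column sums of $K$ are at most 2, so the unconditional law of $(x',y')$ is at most $4\,P\times P$. Therefore
$$\mathbb E\frac{\Delta}{\bar d^{\,2}}\le72\,\mathbb E\frac{(F-d)^2}{\bar d^{\,2}}+2\,\mathbb E\frac{(s(x)+s(y))^2}{\bar d^{\,2}}\lesssim\kappa,$$
by Lemma A and (2). The consequences follow from (5) and the last paragraph of A.1. $\square$

To handle the near pairs, define
$$A_z(x)^2=\sum_u\nu_z(u)\|f_1(u)-m(x)\|^2,\qquad W(x)=\sum_zh_z(x)A_z(x)^2.$$

**Lemma C.** *There is a function $\Lambda$ on the near pairs such that*
$$|\psi_z(y)-\psi_z(x)|^2\le\Lambda(x,y)^2h_z(x)\quad\text{for all }z,\qquad\mathbb E\big[\Lambda^2W(x)/d^2;\text{near}\big]\lesssim\tau.$$

*Proof.* Fix a near pair. Write $s=s(x)$, $d=d(x,y)$ and $n_0(x)=|B(x,s/32)|$. Both $\theta(x)$ and $\theta(y)$ are supported in $B(x,s/4)$, and their coordinates differ by at most $2d$. Their norms thus differ by at most $2d\sqrt{n_1(x)}$.

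For $z\in B(x,s/32)$ we have $\theta_z(y)\ge31s/256-s/16\ge s/18$. Hence $\|\theta(y)\|_2\ge s\sqrt{n_0(x)}/18$. The identity
$$\psi(y)-\psi(x)=\frac{\theta(y)-\theta(x)+\psi(x)\big(\|\theta(x)\|_2-\|\theta(y)\|_2\big)}{\|\theta(y)\|_2}$$
now gives the first assertion with
$$\Lambda^2=C\,\frac{d^2\,n_1(x)}{s^2\,n_0(x)}.$$

At most $n_0(x)$ points $y$ are near to $x$, which cancels the denominator. It remains to prove
$$\mathbb E\,\frac{n_1(x)W(x)}{n\,s(x)^2}\lesssim\tau.$$
For any point $v$, Jensen's inequality and $K\le J$ give
$$W(x)=\sum_uJ(x,u)\|f_1(u)-m(x)\|^2\le6\sum_uJ(x,u)F(u,v)^2.$$
Sum this over $v\in B(x,s)$. By (4), all pairs that occur satisfy $\bar d(u,v)\le6s$. With $b_1(u)=P\{v:(u,v)\in\mathcal B_1\}$, Lemma A and (3) yield
$$\frac{n_1(x)W(x)}{n\,s^2}\lesssim\sum_uJ(x,u)\Big(\tau+\frac{b_1(u)}\tau\Big).$$
The column sums of $J$ are at most 2, so the right side has expectation at most $2(\tau+4\beta/\tau)\lesssim\tau$. $\square$

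### A.4 Proof of Theorem 1

Now the target of $f$ is $\mathbb R^k$. Let $\Sigma_x$ be the covariance matrix of $f_1(x')$, and put $a_x^2=\operatorname{tr}\Sigma_x$. Then
$$Q(x,y)=\|m(x)-m(y)\|^2+a_x^2+a_y^2.\tag{6}$$
The next two lemmas will show that $k+2$ coordinates suffice to represent the last two terms.

**Lemma D.** *If $U,V$ are independent, finitely supported random vectors in $\mathbb R^k$ with covariance matrices $\Sigma_U,\Sigma_V$, then*
$$\operatorname{tr}(\Sigma_U\Sigma_V)\lesssim\mathbb E\|U-V\|^2\cdot\operatorname{Var}\|U-V\|.$$

*Proof.* Let $\mu$ and $v$ be the mean and variance of $\|U-V\|$. Take independent copies $U_1,U_2,V_1,V_2$, and put
$$F_{ij}=\|U_i-V_j\|,\qquad M=\max_{i,j}|F_{ij}-\mu|,\qquad Z=\langle U_1-U_2,V_1-V_2\rangle.$$
Then $\mathbb EM^2\le4v$, $\mathbb EZ^2=4\operatorname{tr}(\Sigma_U\Sigma_V)$ and $2Z=F_{12}^2+F_{21}^2-F_{11}^2-F_{22}^2$. If $M\le\mu$, the last identity gives $|Z|\le6\mu M$.

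By the triangle inequality, $\|U_1-U_2\|\le2\mu+H$, where $H=\sum_i\big|\mathbb E_V\|U_i-V\|-\mu\big|$ satisfies $\mathbb EH^2\le4v$. Likewise $\|V_1-V_2\|\le2\mu+H'$, where $H'$ is independent of $H$ and $\mathbb EH'^2\le4v$. If $M>\mu$, we use $|Z|\le(2\mu+H)(2\mu+H')$. In both cases
$$|Z|\le6\mu M+2\mu(H+H')+HH'.$$
Hence $\mathbb EZ^2\lesssim(\mu^2+v)v$. $\square$

**Lemma E.** *With the integrand read as zero when $Q=0$,*
$$\mathbb E\Big[\frac{a_x^2a_y^2}{k\,Q\,d^2};\text{far}\Big]\lesssim\kappa.$$

*Proof.* We use a weighted form of the trace argument of Welch (1974). Let $\bar Q=Q+s(x)^2+s(y)^2$. The kernel $\bar Q^{-2}=\int_0^\infty te^{-t\bar Q}\,dt$ on $X^2$ is positive semidefinite, by (6) and the positive semidefiniteness of the Gaussian kernel. So is the kernel $\operatorname{tr}(\Sigma_x\Sigma_y)-a_x^2a_y^2/k$, which is the inner product of the traceless parts of $\Sigma_x$ and $\Sigma_y$. Their pointwise product therefore has nonnegative expectation. By Lemma D,
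$$\mathbb E\frac{a_x^2a_y^2}{k\bar Q^2}\le\mathbb E\frac{\operatorname{tr}(\Sigma_x\Sigma_y)}{\bar Q^2}\lesssim\mathbb E\frac{\min\{\Delta,Q\}}{\bar Q},\tag{7}$$
because the conditional variance of $F(x',y')$ is at most $\min\{\Delta,Q\}$.

If $\bar Q\ge\bar d^{\,2}/36$, the last integrand is at most $36\Delta/\bar d^{\,2}$. Otherwise $\sqrt Q$, $s(x)$ and $s(y)$ are all below $\bar d/6$. Then $d>2\bar d/3$, and (5) gives $\Delta\ge\bar d^{\,2}/4$. Since the integrand is at most 1, it is then at most $4\Delta/\bar d^{\,2}$. By Lemma B, the quantities in (7) are $O(\kappa)$.

Now consider a far pair. If $d/2\le\sqrt Q\le2d$, then $\bar Q^2\lesssim Qd^2$, and (7) applies. Otherwise $a_x^2a_y^2/Q\le Q/4\le(\sqrt Q-d)^2\le\Delta$, and Lemma B applies. $\square$

**The map.** In the finite-dimensional Hilbert space $\mathcal H=\bigoplus_zL^2(\nu_z;\mathbb R^k)$, define
$$w(x)=\big(\psi_z(x)\,(f_1-m(x))\big)_{z\in X}.$$
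Then $\|w(x)\|=a_x$. For a far pair, $\psi(x)$ and $\psi(y)$ have disjoint supports, so $w(x)\perp w(y)$.

Let $G:\mathcal H\to\mathbb R^{k+2}$ be a standard Gaussian matrix. In the spirit of Li, Hastie, and Church (2006), we retain the norms: put $\widehat G(w)=\|w\|\,Gw/\|Gw\|$ and $\widehat G(0)=0$. Our map is
$$g(x)=\big(m(x),\widehat G(w(x))\big)\in\mathbb R^{2k+2}.$$

For all $u,v\in\mathcal H$,
$$\mathbb E_G\|\widehat G(u)-\widehat G(v)\|^2\lesssim\|u-v\|^2.\tag{8}$$
This is clear if either vector is zero. Otherwise, the identity $\|ru-r'v\|^2=(r-r')^2+rr'\|u-v\|^2$ for unit vectors reduces (8) to unit vectors at some angle $\alpha$. The case $\alpha\ge\pi/4$ is trivial. For $\alpha<\pi/4$, write $v=u\cos\alpha+e\sin\alpha$ with a unit vector $e\perp u$. Then
$$\|\widehat G(u)-\widehat G(v)\|\le2\tan\alpha\,\|Ge\|/\|Gu\|.$$
By independence, the last quotient has second moment $(k+2)/k\le3$, which proves (8).

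**Near pairs.** We have
$$m(y)-m(x)=\sum_z\big(\psi_z(y)^2-\psi_z(x)^2\big)\int(f_1-m(x))\,d\nu_z.$$
Cauchy–Schwarz and Lemma C give $\|m(y)-m(x)\|\le2\Lambda\sqrt{W(x)}$. The $z$-th component of $w(y)-w(x)$ is
$$(\psi_z(y)-\psi_z(x))(f_1-m(x))-\psi_z(y)(m(y)-m(x)),$$
so $\|w(y)-w(x)\|\le3\Lambda\sqrt{W(x)}$. By (8), Lemma C and $(\rho-1)^2\le1+\rho^2$, near pairs contribute $O(\tau)$ to $\mathbb E_G\mathcal E(g)$.

**Intermediate pairs.** By (6), $\|g(x)-g(y)\|^2\le2Q$. By Lemma B, these pairs contribute $O(\kappa)$.

**Far pairs.** Since $w(x)\perp w(y)$, we have $\|g(x)-g(y)\|^2=Q-2a_xa_y\xi$. Here $\xi$ is the inner product of two independent uniform unit vectors, so $\mathbb E\xi^2=1/(k+2)$. It follows that $(\|g(x)-g(y)\|-\sqrt Q)^2\le4a_x^2a_y^2\xi^2/Q$. Together with (5), this gives
$$\mathbb E_G(\rho_g-1)^2\le\frac{2\Delta}{d^2}+\frac{8a_x^2a_y^2}{k\,Q\,d^2}.$$
By Lemmas B and E, these pairs contribute $O(\kappa)$.

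Thus $\mathbb E_G\mathcal E(g)\lesssim\kappa$, and some choice of $G$ proves Theorem 1. $\square$

### A.5 Proof of Theorem 2

We select one resampled point for each $x$, and soften the selection by the Gumbel-softmax device (Maddison, Mnih, and Teh, 2017). Let $p=2/\sqrt\tau\ge2$. Independently for all $z$, draw $u_z\sim\nu_z$ and a standard exponential variable $E_z$, and put $y_z=f_1(u_z)$. For a probability vector $\pi$ on $X$, define
$$\omega_z(\pi)=\frac{(\pi_z/E_z)^p}{\sum_v(\pi_v/E_v)^p},\qquad\gamma(\pi)=\sum_z\omega_z(\pi)\,y_z.$$
Our map is $g(x)=\gamma\big((\psi_z(x)^2)_z\big)\in Y$. In this subsection, $\mathbb E$ refers to these random choices, with $x$ and $y$ fixed.

Let $j$ minimize $T_z=E_z/\pi_z$. Then $j$ has law $\pi$, and $T_j$ is a standard exponential variable independent of $j$. Given $j$ and $T_j=t$, the other $T_z$ with $\pi_z>0$ are independent, with densities at most $\pi_z$ on $(t,\infty)$. Moreover $\omega_z\le(t/T_z)^p$, and this bound has conditional mean at most $\pi_zt/(p-1)$. For $z\ne v$ it follows that
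$$\mathbb E[\omega_z;\,j=v]\le\frac{2\pi_z\pi_v}p,\qquad\mathbb E[\omega_z\omega_v]\le\Big(\frac2{p-1}+\frac2{(p-1)^2}\Big)\pi_z\pi_v\le\frac{8\pi_z\pi_v}p.\tag{9}$$

**Far and intermediate pairs.** Let $x^*=u_j$, where $j$ is the minimizer for $\pi_z=\psi_z(x)^2$. Then $x^*\sim K(x,\cdot)$. Jensen's inequality, (9) and the triangle inequality give
$$\mathbb E\|g(x)-f_1(x^*)\|^2\le2Q(x,x)/p\le8Q(x,y)/p.$$
For a far pair, $x^*$ and $y^*$ are independent, because the supports of $\psi(x)$ and $\psi(y)$ are disjoint. Hence, by (5),
$$\mathbb E(\rho_g-1)^2\lesssim\Delta/d^2+1/p.$$
For any pair, the triangle inequality along $x^*,y',x',y^*$, with fresh draws $x',y'$, gives $\mathbb EF(x^*,y^*)^2\le9Q$. Thus $\mathbb E\|g(x)-g(y)\|^2\lesssim Q$. By Lemma B, far and intermediate pairs together contribute $O(\kappa+1/p)$.

**Near pairs.** Put $\dot\psi=\psi(y)-\psi(x)$ and $\psi^t=\psi(x)+t\dot\psi$, and let $\pi^t_z=(\psi_z^t)^2/\|\psi^t\|_2^2$. Both endpoints are nonnegative unit vectors, so $\|\psi^t\|_2^2\ge1/2$. The path $\gamma(\pi^t)$ joins $g(x)$ to $g(y)$. For $0<t<1$, summing over the union of the two supports,
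$$\frac{d}{dt}\gamma(\pi^t)=2p\sum_{z\ne v}\omega_z\omega_v\frac{\dot\psi_z}{\psi_z^t}(y_z-y_v).$$
Write $A_z=A_z(x)$, so that $\mathbb E\|y_z-y_v\|^2\le2A_z^2+2A_v^2$. Jensen's inequality and (9) yield
$$\mathbb E\Big\|\frac d{dt}\gamma(\pi^t)\Big\|^2\lesssim p\Big(\sum_z\dot\psi_z^2A_z^2+\|\dot\psi\|_2^2\sum_v\pi_v^tA_v^2\Big).$$
By Lemma C, the first sum is at most $\Lambda^2W(x)$, and $\|\dot\psi\|_2^2\le2\min\{1,\Lambda^2\}$. Since $\pi_v^t\le4\psi_v(x)^2+4\dot\psi_v^2$, the last sum is at most $4(1+\Lambda^2)W(x)$. Integrating over $t$ gives
$$\mathbb E\|g(x)-g(y)\|^2\lesssim p\,\Lambda^2W(x).$$
By Lemma C, near pairs contribute $O(p\tau)$.

Altogether, $\mathbb E\,\mathcal E(g)\lesssim\kappa+1/p+p\tau\lesssim\mathcal T(f)+\beta^{1/4}$. $\square$

## B Proofs of Theorem 3 and Corollary 4

### B.1 Theorem 3

We use the notation of Section 4.

**The function $d$ is a metric.** For points with signs $s,t$ in blocks $i\ne j$,
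$$d^2=2+4\eta^2-2st\,\Gamma_{ij}\in[1,4].\tag{10}$$
So triangles that meet three blocks satisfy the triangle inequality. Triangles inside one block are equilateral. If $x,y$ share a block and $z$ lies outside it, then $|d(x,z)^2-d(y,z)^2|\le4\eta$. Hence $|d(x,z)-d(y,z)|\le2\eta=d(x,y)$, and the remaining inequality is clear.

The map $f$ is injective and preserves all distances between different blocks. The other pairs form a fraction at most $1/N\le\epsilon$. Hence $\Phi_\epsilon(f)=1$.

**The Gram matrix.** The vectors $u_i$ form $q$ orthonormal bases of $\mathbb C^q$, so the largest eigenvalue of $\Gamma$ is at most $q$. Also, $\Gamma$ has trace $q^2$ and rank at most $2q$. By Cauchy–Schwarz,
$$A:=\sum_{i\ne j}\Gamma_{ij}^2\ge q^3/2-q^2.\tag{11}$$

**The lower bound.** Let $g$ be any map from $X$ into a Euclidean space. Select one point $x_i^s=(i,s,\ell)$ for each $(i,s)$. Let $S$ be the sum of $(\rho_g-1)^2$ over ordered pairs of distinct selected points. Averaging over independent uniform choices shows that we can arrange
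$$S\le n^2\mathcal E(g)/L^2=4q^4\mathcal E(g).$$

Put $w_i=(g(x_i^+)-g(x_i^-))/2$ and $\rho_i=\rho_g(x_i^+,x_i^-)$, so that $\|w_i\|=\eta\rho_i$. The eigenvalue bound gives
$$\sum_{i\ne j}\Gamma_{ij}\langle w_i,w_j\rangle\le q\sum_i\|w_i\|^2=\sum_i\rho_i^2\le2q^2+S.\tag{12}$$
For $i\ne j$, expanding the squares and using (10),
$$\sum_{s,t}st\,\|g(x_i^s)-g(x_j^t)\|^2=-8\langle w_i,w_j\rangle,\qquad\sum_{s,t}st\,d(x_i^s,x_j^t)^2=-8\Gamma_{ij}.$$
Since $d^2\le4$, it follows that
$$|\Gamma_{ij}-\langle w_i,w_j\rangle|\le\sum_{s,t}\Big(|\rho_g(x_i^s,x_j^t)-1|+\tfrac12\big(\rho_g(x_i^s,x_j^t)-1\big)^2\Big).$$
Multiply by $|\Gamma_{ij}|\le1$ and sum over $i\ne j$. By (12) and Cauchy–Schwarz,
$$A\le2q^2+S+2\sqrt{AS}+S/2\le2q^2+A/2+7S/2.$$
With (11) and $q\ge20$, this gives $7S/2\ge q^3/4-5q^2/2\ge q^3/8$. Therefore
$$\mathcal E(g)\ge\frac1{112\,q}\ge\frac{\sqrt\epsilon}{224}.$$
This holds for every rescaling of $g$, so (1) completes the proof. $\square$

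### B.2 Corollary 4

We use twice that the mean of $(\rho_g-1)^2$ over a set of pairs is at least $(r-1)^2$, where $r$ is the root mean square of $\rho_g$ on that set.

**(a)** Theorem 1 gives the upper bound, and Theorem 3 gives the lower bound $\Omega(\sqrt\epsilon)$. It remains to prove $\Omega(\delta^2)$ for $\delta>0$.

Take two classes of $L$ points, with distance $1+\delta$ within a class and distance 1 across. Mapping the points to a regular simplex gives $\Phi_\epsilon\le1+\delta$. For any Euclidean map $g$, let $r_1$ and $r_2$ be the root mean square ratios within and across the classes. Let $U,U'$ and $V,V'$ be the images of independent uniform points of the first and second class. Then
$$2\,\mathbb E\|U-V\|^2\ge\mathbb E\|U-U'\|^2+\mathbb E\|V-V'\|^2.$$
For large $L$ this gives $r_2\ge(1+\delta/2)r_1$, so one of $r_1,r_2$ differs from 1 by at least $\delta/5$. Each type makes up at least a third of the pairs. Hence $\mathcal E(g)\ge\delta^2/75$.

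**(b)** Let $f$ send each point to a nearest undeleted point and then apply the isometric embedding. Only pairs containing a deleted point contribute to $\mathcal T(f)$, so $\mathcal T(f)\le2\epsilon$. Moreover, $\rho_f\le2$ unless both points are deleted, so $\beta(f)\le\epsilon^2$. Theorem 1, a small perturbation and (1) give $\Phi^*_\sigma(X)\lesssim\epsilon$.

For the lower bound, let $\lfloor\epsilon n\rfloor$ outliers have distance 1 from every other point, and let the remaining points have mutual distance 2. For a Euclidean map $g$, let $r_1$ and $r_2$ be the root mean square ratios on pairs with no outlier and with exactly one outlier. If $U,U'$ are the images of independent uniform non-outliers, then $\mathbb E\|U-U'\|^2\le2\,\mathbb E\|U-v\|^2$ for every vector $v$. For large $n$ this gives $r_2\ge1.4\,r_1$, so one of $r_1,r_2$ differs from 1 by at least $0.15$. Both types make up an $\Omega(\epsilon)$ fraction of the pairs. Hence $\mathcal E(g)=\Omega(\epsilon)$.

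**(c)** One direction follows from Theorem 2 by letting $\epsilon$ and $\delta$ tend to zero. Conversely, suppose that $t=\sqrt{\Phi_\sigma(f)/\epsilon'}<1$. By Chebyshev's inequality, $\rho_f/\operatorname{avg}\rho_f\in[1-t,1+t]$ on at least a $1-\epsilon'$ fraction of the pairs. Hence $\Phi_{\epsilon'}(f)\le(1+t)/(1-t)$. $\square$
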